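# Optimal Admission Control Can Make a Large Multi-Class Loss Channel Oscillate

Claude

*Autonomous unpublished manuscript*

**Abstract** *We study admission control for an overloaded channel with n servers, no waiting room, and any number of Poisson classes with exponential service times. To leading order all classes pay the same tariff per unit of service time, the basic case being the maximization of carried load. We determine the optimal long-run profit up to an additive error that vanishes as n → ∞. It is approached by trunk reservation with levels that vary periodically in time. Under a flat tariff with rejection penalties, constant levels suffice for all arrival rates and penalties if and only if there are at most two distinct service rates. If lower-order concave payments are also allowed, they always suffice if and only if there are at most two classes or all service rates coincide. Whenever constant levels do not suffice, every average-optimal stationary policy keeps the class occupancies moving by amounts of order n, even in steady state. This happens, for instance, for three streams of rate n with service rates 1, 2 and 3, when the only aim is to keep the servers busy.*

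**Keywords** *Admission control; Loss system; Multi-class customer; Markov decision process; Trunk reservation; Periodic control; Averaging*

## 1. Introduction

A group of parallel servers without waiting room is the basic model of a communication link or a pool of rented resources. With equal service rates and linear payments, its optimal admission policy is *trunk reservation*: a class is admitted when the number of idle servers exceeds a fixed level (Miller[11], Lippman[10]). Dai and Feng[5] obtained state-dependent thresholds for two classes with a common service rate and suitably concave payments. They closed by asking about unequal service rates and about more than two classes. For two classes with unequal rates and linear rewards, threshold results are due to Altman et al.[1] and Örmeci et al.[13].

For many classes, the main results concern large systems. Hunt and Kurtz[8] developed the averaging principle for loss networks, and Bean et al.[2] analyzed a single link under trunk reservation. Hunt and Laws[9] showed that trunk reservation is optimal to leading order even when holding times differ. Following Morrison[12], Xie et al.[15] showed that in nondegenerate overloaded systems the gap to the fluid bound has order $\log n$, and Bray[4] determined how much lookahead makes it bounded in a two-class model with a common service rate. In this work on optimal control, a good policy holds the traffic mix near an equilibrium. When all classes pay the same tariff, however, the fluid problem does not select a mix, and the choice is made by terms of order one.

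In this paper we solve the problem at that order and find that the optimal mix need not be an equilibrium at all. Firstly, for any number of classes and any service rates, we identify the limit of the optimal loss. It is approached by periodic trunk reservation, which observes only a clock and the number of idle servers (Theorem 3.1). Secondly, whenever this limit is better than that of static trunk reservation, we prove that every average-optimal stationary policy produces persistent fluctuations of order $n$ (Theorem 3.2). Thirdly, we determine exactly which service rates permit this (Theorem 3.3). In particular, with concave payments, neither of the two extensions proposed in [5] destroys the asymptotic optimality of static rules in our regime, but the two together can do so at every overloaded arrival vector.

The separation of time scales that we use comes from [8]. That cycling can beat every steady state is the theme of optimal periodic control (Bittanti et al.[3]). One of our constructions exploits the mechanism behind the condition of Goh[6], and our positive results are related to the absence of optimal cycles in scalar control problems (Hartl[7]). We know of no earlier proof that optimality forces macroscopic oscillation in a loss system with time-homogeneous Poisson input.

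Section 2 sets up the model. Section 3 introduces the limit problem and proves the three theorems. Section 4 gives examples, Section 5 contains the longer proofs of lemmas, and Section 6 lists what remains open.

## 2. Model Formulation

The channel has $n$ servers and $K$ classes. Class $i$ arrives in a Poisson stream of rate $n\lambda_i>0$ and has exponential service times of rate $\mu_i>0$, all independent. Put
$$\rho_i=\lambda_i/\mu_i,\qquad R=\sum_i\rho_i,\qquad \Lambda=\sum_i\lambda_i,\qquad \mu_*=\min_i\mu_i .$$
**Throughout we assume overload, $R>1$.** We write $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the maximum norm.

Let $X^n_i(t)$ be the number of class $i$ customers in service. Set $\xi^n=X^n/n$, and let $M^n=n-|X^n|$ be the number of idle servers. Services are completed at total rate $n\sigma(\xi^n)$, where $\sigma(\xi)=\mu\cdot\xi$. A non-anticipating policy specifies the probability $a^n_i(t)$ of admitting a class $i$ arrival at time $t$. This probability is zero when the channel is full.

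In state $x$, payment is received at rate $|x|-H(x/n)$, where $H$ is Lipschitz on $\{\xi\ge0:|\xi|\le1\}$. After adding a constant we take $H\ge0$. The payment is concave when $H$ is convex, and $H=0$ is the *flat tariff*. Each rejected class $i$ customer costs $l_i/n$, where $l_i\ge0$. (If the clock is slowed by the factor $n$, then the arrival rates, the full-channel service rates and the penalties $l_i$ are all independent of $n$.) The expected profit rate falls short of $n$ by the expectation of
$$L^n(t)=M^n(t)+H(\xi^n(t))+\sum_i l_i\lambda_i\,(1-a_i^n(t)). \tag{1}$$

The *loss* of a policy $u$ is
$$J_n(u)=\limsup_{T\to\infty}\frac1T\,E\int_0^TL^n(t)\,dt,$$
and we put $g_n=\inf_uJ_n(u)$. For $H=0$ and $l=0$, the loss is the mean number of idle servers. The state space is finite, so stationary optimal policies exist, both for this criterion and for the discounted criterion $E\int_0^\infty e^{-\alpha t}L^n(t)\,dt$ (see [10] and Puterman[14]).

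*Trunk reservation* with levels $b\in[0,\infty]^K$ admits class $i$, when $m$ servers are idle, with probability
$$A(m,b_i)=\min\{1,(m-b_i)^+\}. \tag{2}$$
Integer levels give the usual rule. A *schedule* is a deterministic measurable function $t\mapsto b(t)$, and a rule with a constant schedule is *static*. Let $g_n^{\rm stat}$ be the infimum of $J_n$ over static rules.

The empty state is accessible from every state. Hence each stationary policy has a unique steady state, and each periodic schedule has a unique periodic steady state.

Call a law of $X^n$ *dominated* if each $X_i^n$ is stochastically at most Poisson$(n\rho_i)$. Comparison with infinite-server queues shows that every policy preserves domination. Starting from the empty state, we see that the steady states above are dominated.

## 3. The Limit Problem and Characterization of the Optimal Policies

We first compute how many servers must be idle if a fraction $p_i$ of each class $i$ is to be admitted. For $p\in[0,1]^K$ and $f\in[0,1]$, put
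$$\varphi_p(f)=\max_{\emptyset\ne S\subseteq\{1,\dots,K\}}\frac{(\lambda\cdot p)f-\sum_{i\notin S}\lambda_ip_i}{\lambda_S},\qquad \lambda_S=\sum_{i\in S}\lambda_i .$$
Equivalently, $\varphi_p(f)$ is the smallest $u\ge0$ such that $\sum_i\lambda_i\min(u,p_i)=(\lambda\cdot p)f$. It is convex in $p$, and it is convex and nondecreasing in $f$. Since $\varphi_p(0)=0$ and $\varphi_p(1)=\|p\|$, we have
$$(\lambda\cdot p)f/\Lambda\le\varphi_p(f)\le\|p\|f. \tag{3}$$
Define
$$F_0(p)=1,\qquad F_k(p)=\varphi_p(F_{k-1}(p)),\qquad c(p)=\sum_{k\ge1}F_k(p)\in[0,\infty].$$
As a sum of nonnegative continuous functions, $c$ is jointly lower semicontinuous in $(\lambda,p)$.

**Lemma 3.1** (a) Suppose that $G_0=1$, $G_k\in[0,1]$, and
$$(\lambda\cdot p)\,G_{k-1}\le\lambda_SG_k+\sum_{i\notin S}\lambda_ip_i\qquad\text{for all }k\ge1,\ S\neq\emptyset . \tag{4}$$
Then $\sum_{k\ge1}G_k\ge c(p)$. The sequence $F_k(p)$ itself satisfies (4).

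(b) We have
$$c(p)\ge\frac{\Lambda\|p\|}{\Lambda-\lambda\cdot p}, \tag{5}$$
with equality if $\|p\|<1$ and $\min_ip_i\ge\|p\|(\lambda\cdot p)/\Lambda$.

*Proof.* Condition (4) says that $G_k\ge\varphi_p(G_{k-1})$, so $G_k\ge F_k$ by induction. Inequality (5) follows from $F_1=\|p\|$ and (3). Under the last condition, $\varphi_p(f)=(\lambda\cdot p)f/\Lambda$ for all $f\le\|p\|$. □

Let $D=\{z:0\le z_i\le\rho_i,\ |z|=1\}$. An *admissible path* is a Lipschitz map $\xi:[0,T]\to D$ such that, almost everywhere,
$$\xi_i'=\lambda_ip_i-\mu_i\xi_i\quad\text{with }p(t)\in[0,1]^K. \tag{6}$$
The control $p$ is determined by the path, and summing (6) gives $\lambda\cdot p=\sigma(\xi)$. The cost of the path is
$$I_T(\xi)=\int_0^T\ell(\xi,p)\,dt,\qquad \ell(\xi,p)=c(p)+H(\xi)+\sum_il_i\lambda_i(1-p_i).$$

A *loop* is an admissible path with $\xi(0)=\xi(T)$, extended periodically. It is *interior* if its control stays in a compact subset of $(0,1)^K$. The constant path at $z\in D$ has control $p^z=(z_i/\rho_i)_i$. In particular, $z^\circ=(\rho_i/R)_i$ has control $p^\circ=(1/R,\dots,1/R)$. Define
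$$\gamma=\inf_{T>0,\ \xi\text{ a loop}}\frac{I_T(\xi)}{T},\qquad\gamma_0=\min_{z\in D}\ell(z,p^z). \tag{7}$$
Clearly $\gamma\le\gamma_0<\infty$.

**Lemma 3.2** There is a constant $C_0>0$ such that every admissible path, of any duration $T$, satisfies
$$I_T(\xi)\ge\gamma T-C_0 . \tag{8}$$
Moreover, $\gamma$ is the infimum of the mean cost over interior loops, and $\gamma_0$ is the infimum over interior constant loops.

The proof is in Section 5.

We next connect paths with trunk reservation. A probability vector $\pi$ on $\{0,1,\dots\}$ is *balanced* for $(b,\sigma)$, where $\sigma>0$, if
$$\sigma\pi_{m-1}=\Lambda_m\pi_m\quad(m\ge1),\qquad\Lambda_m=\sum_i\lambda_iA(m,b_i). \tag{9}$$
An admissible path *follows* a schedule $b(\cdot)$ if, for almost every $t$, there is a vector $\pi(t)$ balanced for $(b(t),\sigma(\xi(t)))$ with
$$p_i(t)=\sum_m\pi_m(t)A(m,b_i(t))\quad\text{for all }i.$$

**Lemma 3.3** (a) For each $(b,\sigma)$ there is at most one balanced vector. If two paths follow the same schedule, then
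$$|\xi(t)-\tilde\xi(t)|\le e^{-\mu_*t}|\xi(0)-\tilde\xi(0)|. \tag{10}$$

(b) Every interior loop follows a bounded periodic schedule for which $\pi(t)$ has mean $c(p(t))$. The schedule is constant if the loop is constant.

*Proof.* (a) The sequence $\Lambda_m$ is nondecreasing, with $\Lambda_0=0$. If a balanced vector exists, there is a last index $m_0$ with $\Lambda_{m_0}=0$. Then $\pi_m=0$ for $m<m_0$, and
$$\pi_m\propto\frac{\sigma^{m-m_0}}{\Lambda_{m_0+1}\cdots\Lambda_m}\qquad(m\ge m_0).$$
This proves uniqueness. It also shows that $\pi$ increases stochastically with $\sigma$.

Put $d=\xi-\tilde\xi$. Since $A(m,b_i)$ is nondecreasing in $m$, the numbers $\lambda_i(p_i-\tilde p_i)$ all have the same sign. Their sum is $\mu\cdot d$. As $\sum_id_i=0$, we get almost everywhere
$$|d|'\le|\mu\cdot d|-\sum_i\mu_i|d_i|=-2\min\Big\{\sum_i\mu_id_i^+,\sum_i\mu_id_i^-\Big\}\le-\mu_*|d| .$$

(b) Fix $p\in(0,1)^K$. By (3), the numbers $F_k$ are positive, strictly decreasing and at most $\|p\|^k$. So $\pi_m=F_m-F_{m+1}$ is a probability vector with mean $c(p)$.

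The function $\beta\mapsto\sum_m\pi_mA(m,\beta)$ interpolates linearly the values $F_{k+1}$ at the integers $k\ge0$. It therefore equals $p_i$ at exactly one point $b_i$. This point is a Borel function of $p$. It is bounded on compact subsets of $(0,1)^K$, because $p_i\le\|p\|^{b_i}$.

For $k\ge1$, the sum $\sum_{m\ge k}\pi_mA(m,b_i)$ equals $F_k$ if $k\ge b_i+1$, and equals $p_i$ otherwise. In both cases it is $\min(F_k,p_i)$. Hence
$$\sum_{m\ge k}\Lambda_m\pi_m=\sum_i\lambda_i\min(F_k,p_i)=(\lambda\cdot p)F_{k-1}.$$
Taking differences in $k$ gives (9) with $\sigma=\lambda\cdot p$. Now apply this construction to $p(t)$ for each $t$. □

The next two lemmas relate the limit problem to the stochastic channel. They are also proved in Section 5. Write $W_n(T)=E\int_0^TL^n(t)\,dt$.

**Lemma 3.4** Fix $T$. Consider arbitrary policies with dominated initial laws and with $\sup_nW_n(T)<\infty$. Every subsequence has a further subsequence along which $\xi^n$ converges in law to a random admissible path $\xi$ on $[0,T]$, and
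$$E\,I_T(\xi)\le\liminf_nW_n(T). \tag{11}$$
If the policies are trunk reservation with schedules $b^n(t)\to b(t)$ in $[0,\infty]^K$ for every $t$, then $\xi$ almost surely follows $b(\cdot)$.

**Lemma 3.5** Let an interior loop have mean cost $g$, and let $b(\cdot)$ be its schedule from Lemma 3.3(b). Then $\limsup_nJ_n(b)\le g$. Moreover, there is a constant $C$ such that, under this schedule, for all dominated initial laws and all $T$,
$$W_n(T)\le C\big(T+EM^n(0)\big),\qquad\limsup_nW_n(T)\le gT+C\big(1+\limsup_nEM^n(0)\big). \tag{12}$$

We now state the main results.

**Theorem 3.1** Let $K$, $\mu$, $l\geq0$ and the Lipschitz function $H$ be arbitrary, and let $R>1$.

1. The optimal loss satisfies $g_n\to\gamma$. For every $\delta>0$ there is a bounded periodic schedule $b(\cdot)$, independent of $n$, with $J_n(b)\le g_n+\delta$ for all large $n$.
2. The best static loss satisfies $g_n^{\rm stat}\to\gamma_0$. Under any sequence of static rules with bounded loss, $\operatorname{Var}X_i^n=o(n^2)$ in steady state for every $i$.
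3. If $u_{n,\alpha}$ is a stationary $\alpha$-discount optimal policy, then $\lim_{\alpha\downarrow0}\limsup_nJ_n(u_{n,\alpha})=\gamma$.

*Proof.* (1) By Lemmas 3.2 and 3.5, there are bounded periodic schedules whose limiting upper losses are at most $\gamma+\delta$, for every $\delta>0$. In particular $\limsup_n g_n\le\gamma$. Now run optimal stationary policies in steady state, along a subsequence that attains $\liminf_n g_n$. By (11) and (8),
$$T\liminf_ng_n\ge\gamma T-C_0 .$$
Letting $T\to\infty$ proves both assertions.

(2) The same lemmas give $\limsup_n g_n^{\rm stat}\le\gamma_0$. Take static rules $b^n$ with bounded loss, in steady state. Any subsequence has a further one along which $b^n\to b$ and Lemma 3.4 applies with $T=1$.

The limit $\xi$ follows $b$, and the law of $\xi(t)$ does not depend on $t$. For an independent copy $\tilde\xi$, (10) gives
$$E|\xi(0)-\tilde\xi(0)|=E|\xi(1)-\tilde\xi(1)|\le e^{-\mu_*}E|\xi(0)-\tilde\xi(0)| .$$
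So $\xi$ is a deterministic constant path. This proves the variance statement, and (11) gives $\liminf_n J_n(b^n)\ge\gamma_0$.

(3) Fix an interior loop with mean cost $g$, and let $J=J_n(u_{n,\alpha})$. Start the channel in the steady state of $u_{n,\alpha}$. Then $EM^n(0)\le J$, and the discounted loss of $u_{n,\alpha}$ is $J/\alpha$. The schedule of the loop, started from the same law, cannot do better. With $W_n$ computed under that schedule, we therefore have
$$J\le\alpha^2\int_0^\infty e^{-\alpha T}W_n(T)\,dT .$$
The first bound in (12) gives $J\le C(1+\alpha J)$, so $J\le2C$ when $\alpha\le1/(2C)$. The second bound and the reverse Fatou lemma then give
$$\limsup_nJ_n(u_{n,\alpha})\le g+\alpha C(1+2C).$$
Let $\alpha\downarrow0$ and then $g\downarrow\gamma$. The reverse inequality follows from part 1. □

**Theorem 3.2** Suppose that $\gamma<\gamma_0$. There are $T,\varepsilon,C>0$ with the following property. Let $u_n$ be stationary policies with $\bar J=\limsup_nJ_n(u_n)<\infty$. Then, in steady state,
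$$\limsup_nP\Big\{\sup_{0\le t\le T}|X^n(t)-X^n(0)|\le\varepsilon n\Big\}\le C(\bar J-\gamma). \tag{13}$$
If $\bar J<\gamma_0$, then also $\liminf_nn^{-2}\sum_i\operatorname{Var}X^n_i>0$.

Thus, under average-optimal stationary policies, the occupancy moves by more than $\varepsilon n$ in any given window of length $T$, with probability tending to one. By Theorem 3.1(3), discount optimal policies with small $\alpha$ also have variance of order $n^2$, and for them the right side of (13) tends to zero with $\alpha$.

*Proof.* Choose $T$ with $(\gamma_0-\gamma)T\ge3C_0$. Call a path on a window of length $T$ *quiet* if it stays within distance $\varepsilon$ of its starting point.

*Step One.* We claim that, for some $\varepsilon>0$, every quiet admissible path costs at least $\gamma T+2C_0$.

Otherwise there are paths $\xi^j$ of smaller cost that converge uniformly to a constant $z\in D$. By (6), their controls $p^j$ converge weak* in $L^\infty$ to $p^z$. Along a subsequence, each $F_k(p^j)$ converges weak* to some function $G_k$. Since $\lambda\cdot p^j=\sigma(\xi^j)$ converges uniformly, the inequalities (4) pass to the limit. Lemma 3.1 gives $\sum_{k\geq1}G_k\ge c(p^z)$ almost everywhere. Hence
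$$\liminf_jI_T(\xi^j)\ge\gamma_0T\ge\gamma T+3C_0,$$
a contradiction.

*Step Two.* Cut an admissible path on $[0,NT]$ into $N$ windows, and let $Q$ be the number of quiet ones. The other windows form at most $Q+1$ intervals, and (8) applies to each interval. Therefore
$$I_{NT}(\xi)\ge\gamma NT+2QC_0-(Q+1)C_0 .$$

Let $\theta$ be the left side of (13). Apply Lemma 3.4 on $[0,NT]$ along a subsequence that attains $\theta$. Quietness is a closed condition, so stationarity gives $EQ\ge N\theta$. By (11),
$$NT\bar J\ge\gamma NT+(N\theta-1)C_0 .$$
Letting $N\to\infty$ proves (13) with $C=T/C_0$.

Finally, suppose the variances were $o(n^2)$ along a subsequence. Its limit paths would be constant, and (11) would give $\bar J\ge\gamma_0$. □

It remains to decide when $\gamma<\gamma_0$.

**Theorem 3.3** Fix the service rates. All arrival vectors below satisfy $R>1$.

(a) *Flat tariff, $H=0$.*

- If the $\mu_i$ take at most two distinct values, then $\gamma=\gamma_0$ for all $\lambda$ and $l$.
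- If they take at least three, then for $l=0$ and **every** $\lambda$ with $\Lambda=\max_i\mu_i$,
$$\gamma<\gamma_0=\frac1{R-1}.$$
The inequality $\gamma<\gamma_0$ persists for all $(\lambda,\mu,l)$ near such a point.

(b) *Concave payments.*

- If $K\le2$ or all the $\mu_i$ are equal, then $\gamma=\gamma_0$ for all $\lambda$, all $l$ and all convex $H$.
- Otherwise, for **every** $\lambda$ and $l$ there is a separable convex quadratic $H$ with $\gamma<\gamma_0$.

*Proof.* *Step One: the cases of equality.* In all these cases every $\mu_i$ equals $\mu_a$ or $\mu_b$, where possibly $\mu_a=\mu_b$.

Take a loop of finite cost, and let $t$ be uniformly distributed over one period. Write $\sigma=\sigma(\xi(t))$. Since $\int\psi(\sigma)\sigma'\,dt=0$ over a period for every continuous $\psi$, we have $E[\sigma'\mid\sigma]=0$.

Put $\bar p=E[p\mid\sigma]$. Then $\lambda\cdot\bar p=\lambda\cdot p=\sigma$, so the numbers $E[F_k(p)\mid\sigma]$ satisfy (4) with $\bar p$. Hence
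$$c(\bar p)\le E[c(p)\mid\sigma].$$
The identity $\mu_i^2=(\mu_a+\mu_b)\mu_i-\mu_a\mu_b$ and (6) give
$$\sigma'=\sum_i\mu_i^2(\rho_ip_i-\xi_i)=\mu_a\mu_b\Big(1-\sum_i\rho_ip_i\Big).$$
Conditioning on $\sigma$ shows that $z=(\rho_i\bar p_i)_i$ lies in $D$. When $H=0$, it follows that
$$E\,\ell(\xi,p)\ge E\,\ell(z,p^z)\ge\gamma_0 .$$

In the equality cases of (b), either $\sigma$ is constant, or $K=2$ and $\xi$ is an affine function of $\sigma$. In both cases $E[\xi'\mid\sigma]=0$, so $z=E[\xi\mid\sigma]$. Jensen's inequality then extends the last display to convex $H$.

*Step Two: three service rates and a flat tariff.* Label the classes so that $\mu_1=\Lambda=\max_i\mu_i$. Then $R>1$ holds automatically. The weights
$$w_i=\frac{(\Lambda-\mu_i)\rho_i}{\Lambda(R-1)}$$
are nonnegative and sum to one, and $w_1=0$. For $\xi\in D$,
$$\Lambda-\sigma(\xi)=\Lambda(R-1)\sum_iw_i\,\xi_i/\rho_i . \tag{14}$$
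By (5) and (14), $c(p^z)\ge1/(R-1)$ for every $z\in D$, with equality at $z^\circ$. Thus $\gamma_0=1/(R-1)$.

Let $f(t)=f_0+\epsilon\cos t$. For $j\ge2$, let $y_j$ be the periodic solution of
$$y_j'=\mu_j(f-y_j).$$
Set $p_j=f$ and $\xi_j=\rho_jy_j$ for $j\ge2$. Set $\xi_1=1-\sum_{j\ge2}\xi_j$, and define $p_1$ by (6).

For $\epsilon=0$ and $f_0=1/R$, we have $p_1=1/R$ and $f\sigma/\Lambda=1/R^2$. Raising $f_0$ slightly lowers $p_1$ slightly. So we can choose $f_0$, and then a small $\epsilon>0$, such that at all times
$$0<f\sigma(\xi)/\Lambda<p_1<f<1,\qquad 0<\xi_i<\rho_i . \tag{15}$$
This is an interior loop. By Lemma 3.1(b), (14) and the convexity of $1/y$,
$$(R-1)\,c(p)=\frac{f}{\sum_{j\ge2}w_jy_j}\le\sum_{j\ge2}w_j\frac f{y_j}=1+\frac d{dt}\sum_{j\ge2}\frac{w_j}{\mu_j}\log y_j . \tag{16}$$
The right side has mean one over a period.

Two classes with $w_j>0$ have different service rates. Their functions $y_j$ differ, since $y_j$ oscillates with amplitude $\epsilon\mu_j/\sqrt{1+\mu_j^2}$. So (16) is strict on a set of positive measure, and $\gamma<1/(R-1)$.

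With $f$ fixed, this loop and its cost depend continuously on $(\lambda,\mu,l)$, and (15) is an open condition. On the other hand, $\gamma_0$ is lower semicontinuous in these parameters. Indeed, it is the minimum of a jointly lower semicontinuous function over $\{p\in[0,1]^K:\sum_i\rho_ip_i=1\}$. Hence the strict inequality persists.

*Step Three: concave payments.* Now $K\ge3$, and we may label the classes so that $\mu_2\ne\mu_3$. Choose $z^*\in D$ close to $z^\circ$ such that $p^{z^*}_1>p^{z^*}_i$ for all $i\ne1$. By Lemma 3.1(b),
$$c(p)=\frac{\Lambda p_1}{\Lambda-\lambda\cdot p}\quad\text{in a neighborhood of }p^{z^*}. \tag{17}$$
The function $\Psi(z)=c(p^z)+\sum_il_i\lambda_i(1-p_i^z)$ is nonnegative, and it is smooth near $z^*$. Put
$$H(z)=\kappa\sum_i(z_i-z_i^*)^2-\nabla\Psi(z^*)\cdot(z-z^*)+\text{constant}.$$
For large $\kappa$, the minimum of $\Psi+H$ over $D$ is attained at $z^*$. Near $z^*$ this follows from Taylor's theorem, and elsewhere from $\Psi\ge0$. So $\gamma_0=(\Psi+H)(z^*)$, and the gradient of $\Psi+H$ vanishes at $z^*$.

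Since $\mu_2\ne\mu_3$, there are vectors $u$ and $v$ with coordinate sum zero such that
$$u_1=1,\quad\mu\cdot u=0,\qquad v_1=0,\quad\mu\cdot v=1 .$$
Consider
$$\xi(t)=z^*+r\big(u\cos(st/r)+v\sin(st/r)\big).$$
Fix $s>0$ so small that, for all small $r>0$, this is a loop on which (17) holds. Along it,
$$\ell(\xi,p)=(\Psi+H)(\xi)+\frac{\Lambda\,\xi_1'}{\lambda_1(\Lambda-\sigma(\xi))}-\sum_il_i\xi_i' .$$
Here $\xi_1'=-s\sin(st/r)$ and $\sigma(\xi)=\sigma(z^*)+r\sin(st/r)$. The mean cost is therefore
$$\gamma_0-\frac{\Lambda s\,r}{2\lambda_1(\Lambda-\sigma(z^*))^2}+O(r^2),$$
which is less than $\gamma_0$ for small $r$. □

## 4. Examples

In both examples $H=0$ and $l=0$, so the only aim is to keep the servers busy.

**Example 4.1** Take $\lambda=(1,1,1)$ and $\mu=(3,2,1)$. Then $\Lambda=\mu_1$ and $R=11/6$, so $\gamma_0=6/5$.

Admitting everybody corresponds to $p=(6/11,6/11,6/11)$. Denying the last idle server to class 1 corresponds to $p=(0.3,0.6,0.6)$. In both cases $c(p)=6/5$, and no static rule does better in the limit.

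The loop in (16) follows a schedule with $b_2=b_3=0$ and $b_1(t)\in(0,1)$. So periodically varying the probability that class 1 may take the last idle server beats every static rule. By Theorem 3.2, every optimal stationary policy has total occupancy variance of order $n^2$.

**Example 4.2** This example gives a lower bound on how large the gain can be. Take $K=3$, $\rho_2=1/2$, $\rho_3=3/4$ and $\lambda_1=\mu_1-\lambda_2-\lambda_3$. In Step Two of the last proof, use any smooth periodic $f$ with values in $(1/3,1)$ and mean $2/3$.

As $\mu_2\to\infty$ and $\mu_3\to0$, we have $y_2\to f$ and $y_3\to2/3$ uniformly. Hence $\zeta=\xi_2+\xi_3\to(1+f)/2$, and eventually $1-f<\zeta<1$.

Fix such rates and let $\mu_1\to\infty$. Both $p_1$ and $\sigma/\Lambda$ tend to $1-\zeta$, so (15) eventually holds. Moreover $c(p)\to f/\zeta$ and $\gamma_0\to4/5$.

Finally, take $f$ close to a square wave with values $1/3$ and $1$. The mean of $2f/(1+f)$ is then close to $3/4$. So for every $\delta>0$ there is a three-class channel with
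$$\gamma<\tfrac34+\delta\qquad\text{and}\qquad\gamma_0>\tfrac45-\delta .$$

## 5. Proofs of the Remaining Lemmas

### 5.1 Proof of Lemma 3.2

*Step One.* Fix $\bar q\in(0,1)$. We show that there are $C>0$ and $\beta\in(0,1)$ such that
$$c((1-\epsilon)p+\epsilon q)\le c(p)+C\epsilon^\beta \tag{18}$$
for all $p\in[0,1]^K$, $q\in[0,\bar q]^K$ and $\epsilon\in[0,1]$.

Let $\varphi,F_k$ belong to $p$, and let $\tilde\varphi,\tilde F_k$ belong to the mixture. Convexity in $p$ and (3) give
$$\tilde\varphi(f)\le(1-\epsilon)\varphi(f)+\epsilon\bar qf .$$
Let $N$ be the first $k\ge0$ with $\varphi(F_k)\le\bar qF_k$. For $k<N$ we have $\tilde\varphi(F_k)\le\varphi(F_k)$. By induction, $\tilde F_k\le F_k$ for all $k\le N$. This proves (18) if $N=\infty$.

Suppose $N<\infty$. By convexity, $\varphi(f)\le\bar qf$ on $[0,F_N]$, and so the same holds for $\tilde\varphi$. Therefore
$$e_j:=(\tilde F_{N+j}-F_{N+j})^+\le\bar q^{\,j}.$$
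The function $\varphi$ is Lipschitz with constant $\Theta=\Lambda/\min_i\lambda_i$. Thus $e_0=0$ and $e_{j+1}\le\Theta e_j+\epsilon$, which gives $e_j\le\epsilon(\Theta+1)^j$. Combining the two bounds,
$$e_j\le\epsilon^\beta\big((\Theta+1)^\beta\bar q^{\,1-\beta}\big)^j .$$
For small $\beta$ the right side is summable in $j$, and (18) follows.

*Step Two.* Given an admissible path on $[0,T]$, put
$$\epsilon(t)=e^{-\kappa\min(t,T-t)},\qquad\tilde\xi=(1-\epsilon)\xi+\epsilon z^\circ .$$
Then $\tilde\xi(0)=\tilde\xi(T)=z^\circ$. The control of $\tilde\xi$ is $(1-\epsilon)p+\epsilon q$, where
$$q_i=\frac1R+\frac{\epsilon'}{\epsilon}\cdot\frac{z_i^\circ-\xi_i}{\lambda_i},\qquad\Big|q_i-\frac1R\Big|\le\frac{\kappa}{\lambda_i}.$$
Fix $\kappa>0$, independently of the path, so small that $q$ stays in a fixed compact subset of $(0,1)^K$. Then $\tilde\xi$ is an interior loop. By (18) and the Lipschitz property of the other terms of $\ell$,
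$$I_T(\tilde\xi)\le I_T(\xi)+C'\int_0^T\epsilon(t)^\beta dt\le I_T(\xi)+C_0,\qquad C_0=\frac{2C'}{\beta\kappa}.$$
This proves (8). Applied to many repetitions of a given loop, it shows that interior loops approach $\gamma$. For $\gamma_0$, apply (18) to the constant paths $(1-\epsilon)z+\epsilon z^\circ$. □

### 5.2 Proof of Lemma 3.4

*Step One.* The processes $\int_0^ta_i^n\,ds$ and $\int_0^t1\{M^n=m\}\,ds$ are 1-Lipschitz. Moreover,
$$\xi_i^n(t)-\xi_i^n(0)-\int_0^t(\lambda_ia_i^n-\mu_i\xi_i^n)\,ds$$
is a martingale with expected quadratic variation $O(1/n)$. So along a subsequence, $\xi^n$ and all these integrals converge jointly in law to Lipschitz limits. By the Skorokhod representation we may take the convergence to be almost sure and uniform. The integrands then converge weak*:
$$a_i^n\to p_i,\qquad1\{M^n=m\}\to\pi_m,\qquad1\{M^n\ge k\}\to G_k=1-\sum_{m<k}\pi_m .$$

The limit satisfies (6). Domination gives $\xi_i\le\rho_i$. Boundedness of $E\int_0^TM^n\,dt$ gives $|\xi(t)|=1$ for almost every $t$, hence for every $t$. So $\xi$ is admissible and $M^n/n\to0$ uniformly.

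By bounded convergence, for each $k$,
$$E\int_0^T\big[L^n-(M^n-k)^+\big]dt\ \longrightarrow\ E\int_0^T\Big[\sum_{j=1}^kG_j+H(\xi)+\sum_il_i\lambda_i(1-p_i)\Big]dt. \tag{19}$$
The left side is at most $W_n(T)$. Hence $\sum_jG_j<\infty$ almost everywhere, and $\pi(t)$ is a probability vector.

*Step Two.* The process $(M^n-k+1)^+/n$ tends to zero uniformly. Its martingale part also has expected quadratic variation $O(1/n)$. Its compensator must therefore vanish in the limit:
$$\int_0^t\big[\sigma(\xi^n)1\{M^n\ge k-1\}-(\lambda\cdot a^n)1\{M^n\ge k\}\big]ds\to0 \tag{20}$$
in probability, uniformly in $t\leq T$. For every $S$,
$$(\lambda\cdot a^n)1\{M^n\ge k\}\le\lambda_S1\{M^n\ge k\}+\sum_{i\notin S}\lambda_ia_i^n .$$
Passing to the limit over each time interval, we find that $p(t)$ and $G(t)$ satisfy (4) almost everywhere. So $\sum_{j\geq1}G_j\ge c(p)$. Letting $k\to\infty$ in (19) proves (11).

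*Step Three.* Under trunk reservation, $a_i^n=A(M^n,b_i^n(t))$, and $A(m,b_i^n(t))\to A(m,b_i(t))$ boundedly. Subtracting (20) for $k+1$ from (20) for $k$ shows that $\pi(t)$ satisfies (9). Also,
$$\Big|a_i^n-\sum_{m<k}A(m,b_i^n)1\{M^n=m\}\Big|\le1\{M^n\ge k\}.$$
In the limit, $|p_i-\sum_{m<k}A(m,b_i)\pi_m|\le G_k$, and $G_k\to0$ as $k\to\infty$. Hence $\xi$ follows $b(\cdot)$. □

### 5.3 Proof of Lemma 3.5

Let $B$ be an upper bound for the schedule.

*Step One.* On $D$ we have $\mu_*\le\sigma\le\Lambda-\mu_*(R-1)$. For such $\sigma$ and for $b\in[0,B]^K$, equation (9) reads $\pi_m=(\sigma/\Lambda)\pi_{m-1}$ when $m\ge B+1$. So the balanced vector exists, and its second moment is uniformly bounded.

For $\psi(m)=m$ or $\psi(m)=A(m,b_i)$, the explicit form of $\pi$ gives
$$\frac{\partial}{\partial\sigma}\sum_m\pi_m\psi(m)=\frac{\operatorname{Cov}_\pi(m,\psi(m))}{\sigma}.$$
These expectations are therefore Lipschitz in $\sigma$, uniformly in $b$. By (10), any path that follows $b(\cdot)$ approaches the loop exponentially fast. With Lemma 3.3(b), this shows that every such path satisfies
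$$\int_0^T\Big[\sum_mm\pi_m(t)+H(\xi)+\sum_il_i\lambda_i(1-p_i)\Big]dt\le gT+C_2, \tag{21}$$
where $C_2$ depends neither on the path nor on $T$.

*Step Two.* Choose $\delta>0$ such that $\eta=\mu_*(R-1)-\delta\sum_i\mu_i>0$. If $\xi^n_i\le\rho_i+\delta$ for all $i$, then
$$\Lambda-\sigma(\xi^n)=\sum_i\mu_i(\rho_i+\delta-\xi_i^n)-\delta\sum_i\mu_i\ge\eta .$$
By domination, the probability that this condition fails at a given time is exponentially small in $n$, uniformly in time.

For an integer $k>B$, put $Y=(M^n-k)^+$. All arrivals are admitted when $Y>0$. So the drift of $Y^2/n$ is at most
$$-2(\Lambda-\sigma(\xi^n))\,Y+(\Lambda+\max_i\mu_i)\,1\{M^n\ge k\}.$$
Apply Dynkin's formula, using $Y\le n$ and $1\{M^n\ge k\}\le M^n/k$. We obtain
$$E\int_0^TY\,dt\le\frac{C_1}{k}W_n(T)+C_1\beta_n+T\epsilon_n . \tag{22}$$
Here $C_1$ and the sequence $\epsilon_n\to0$ depend only on $\lambda$ and $\mu$, and $\beta_n\ge0$ is any upper bound for $(EY(0)^2-EY(T)^2)/n$. We may always take $\beta_n=EM^n(0)$. In the periodic steady state, with $T$ a multiple of the period, we may take $\beta_n=0$.

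*Step Three.* By (22),
$$\Big(1-\frac{C_1}k\Big)W_n(T)\le E\int_0^T(L^n-Y)\,dt+C_1\beta_n+T\epsilon_n . \tag{23}$$
For a fixed $k>\max(B,2C_1)$, the integrand $L^n-Y$ is bounded by a constant. Hence $W_n(T)\le C(T+\beta_n)$, which gives the first bound in (12).

If $\beta_n$ is bounded, Lemma 3.4 now applies. By (19) and (21), the limit superior of the expectation in (23) is at most $gT+C_2$, for every $k$. Letting $n\to\infty$ and then $k\to\infty$ gives
$$\limsup_nW_n(T)\le gT+C_2+C_1\limsup_n\beta_n .$$
This is the second bound in (12).

In the periodic steady state, with $T$ a multiple of the period, we have $W_n(T)=TJ_n(b)$ and $\beta_n=0$. Letting $T\to\infty$ yields $\limsup_nJ_n(b)\le g$. □

## 6. Concluding Remarks and Future Research

In an overloaded channel with a common leading-order tariff, a clock and the count of idle servers suffice to come within any fixed amount of the optimal profit rate as $n\to\infty$. The clock cannot in general be dropped. When it cannot, optimal stationary policies must oscillate on their own. The profit gained is of order one per unit time, while the movement of the traffic mix is of order $n$.

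Several questions remain. We have not shown that the infimum defining $\gamma$ is attained, or that the limit trajectories of optimal policies are periodic. Under a flat tariff, we have not described the whole set of arrival rates for which $\gamma<\gamma_0$, nor found the largest possible ratio $\gamma_0/\gamma$. Finally, our results are asymptotic and do not address the exact shape of the thresholds for fixed $n$.
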